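\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\con}{\overline{T^{(n)}}=\tilde t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy Concentration with Many Constraints:\\ the Sharp Threshold $n/\sqrt{k}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condition $n$ independent draws from a prior on the values of $k$ empirical averages. For a fixed prior and a fixed constraint, the strong conditional limit theorem says that $m=o(n)$ of the draws resemble a sample from the maximum entropy distribution. We let the prior, the constraint and $k$ all vary. If the constraint vector has a log-concave density and $2\le m<n$, then the total variation error is within universal constant factors of $\min\{1,m\sqrt k/n\}$. As $m\to\infty$, its ratio to the error in the Gaussian model tends to one, uniformly in all other parameters. In particular, maximum entropy can be accurate with far more constraints than observations. We derive consequences for data compression and a finite de Finetti theorem.
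\end{abstract}

\section{Introduction}
A standard argument for Maximum Entropy (MaxEnt) inference is that it approximates conditioning. If a sample from a prior is known to satisfy a moment constraint, then each of its outcomes is distributed almost according to the MaxEnt distribution \citep{VC81}. The main theorem of \citet[Theorem 4.3]{Gru08}, the \emph{strong conditional limit theorem}, asserts this jointly for $m$ out of $n$ outcomes whenever $m/n\to0$.

That theorem keeps the number of constraints fixed. In applications this number is often comparable to the sample size, or larger, and one would like to know how many constraints the argument can bear. We answer this question for all log-concave models. Section~\ref{sec:overview} describes the answer, Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:cons} applies them to coding and to exchangeable samples.

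\section{Informal Overview}\label{sec:overview}
\paragraph{Maximum Entropy}
Let $Q$ be a prior on a space $\mathcal X$, let $T:\mathcal X\to\R^k$, and let $\tilde t\in\R^k$. The MaxEnt distribution $\tilde P$ minimizes the Kullback--Leibler divergence $D(P\|Q)$ subject to $E_P[T]=\tilde t$. Write $\overline{T^{(n)}}=n^{-1}\sum_{i\le n}T(X_i)$, and let $Q^m(\cdot\mid\con)$ be the conditional law of $X_1,\dots,X_m$ when $X_1,\dots,X_n$ are i.i.d.\ from $Q$. We study
\[
\Delta_{m,n}=\sup_{\mathcal A}\bigl|Q^m(\mathcal A\mid\con)-\tilde P^m(\mathcal A)\bigr|,
\qquad
D_{m,n}=D\bigl(Q^m(\cdot\mid\con)\,\big\|\,\tilde P^m\bigr).
\]

\paragraph{The Conditional Limit Theorem}
Gr\"unwald's theorem is stated in terms of weak convergence, for fixed $Q$, $T$ and $\tilde t$. For a single constraint more is known. \citet{DF88} showed, under smoothness and moment conditions, that
\begin{equation}\label{eq:DF}
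\Delta_{m,n}\sim\tfrac14E|Z^2-1|\,\frac mn\qquad(k=1,\ m\to\infty,\ m/n\to0),
\end{equation}
where $Z$ is standard normal. Such results rest on a local central limit theorem, and this tool breaks down when $k$ is large. If $T$ has independent exponential coordinates, for instance, the density of $\overline{T^{(n)}}$ at its mean differs from the normal approximation by a factor of roughly $e^{-k/(12n)}$.

\paragraph{Our Results}
Suppose that $T$ has a log-concave density under $Q$. Our main result, Theorem~\ref{thm:main}, gives universal constants $c,C>0$ such that
\[
c\min\Bigl\{1,\frac{m\sqrt k}{n}\Bigr\}\ \le\ \Delta_{m,n}\ \le\ C\min\Bigl\{1,\frac{m\sqrt k}{n}\Bigr\}
\qquad(2\le m<n).
\]
This holds for every such prior and every $\tilde t$ in the interior of the support of $T$, however close to the boundary. The condition $m=o(n)$ is thus replaced by $m=o(n/\sqrt k)$, which is necessary as well as sufficient. A fixed number of outcomes can withstand $o(n^2)$ constraints. The theorem also identifies the exact asymptotics of $\Delta_{m,n}$ as $m\to\infty$, which extends (\ref{eq:DF}) uniformly to all dimensions.

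The square root has a simple explanation. Take the sum of the first $m$ values of $T$, standardized under $\tilde P$. Conditioning lowers its squared length by about $km/n$, while the ordinary fluctuations of that squared length have order $\sqrt k$. The work lies in proving that no other test does better. We do this by estimating the gradient of the log-density of the sum (Theorem~\ref{thm:local}), which remains possible when the normal approximation to the density itself fails.

Log-concavity is an assumption that Gr\"unwald does not make, and we claim nothing about his lattice case. Some additional assumption is unavoidable: Example~\ref{ex:mix} satisfies his hypotheses and violates the upper bound.

\section{Mathematical Preliminaries}\label{sec:prelim}
Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line. Constants with a subscript are universal and fixed.

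\paragraph{The Sample Space and the Constraint Functions}
Let $\mathcal X$ be a Borel subset of a Euclidean space and let $T$ be measurable. Our only assumption is the following.
\begin{description}
\item[Condition L:] Under $Q$, the vector $T(X)$ has a log-concave Lebesgue density on $\R^k$, and $\tilde t$ is an interior point of its support.
\end{description}

\paragraph{Maximum Entropy}
Log-concave densities decay exponentially, and their exponential tilts are log-concave. Hence the Laplace transform of $T$ has an open domain, and every interior point of the support is the mean of exactly one tilt \citep[Chapter 9]{BN78}. The tilt of $Q$ with mean $\tilde t$ is $\tilde P$ \citep{Csi75}. Let $\Sigma$ be the covariance matrix of $T$ under $\tilde P$, and put
\[
Y_i=\Sigma^{-1/2}(T(X_i)-\tilde t),\qquad S_N=Y_1+\dots+Y_N .
\]
Unmarked probabilities, expectations and norms $\|\cdot\|_p$ refer to i.i.d.\ sampling from $\tilde P$. The $Y_i$ are then copies of a log-concave vector $Y$ that is \emph{isotropic}, meaning that it has mean zero and identity covariance. Let $f$ be the density of $Y$ and $f_N$ that of $S_N$.

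Since $d\tilde P^n/dQ^n$ is a function of $S_n$, conditioning $Q^n$ or $\tilde P^n$ on $S_n=0$ gives the same result. We use the usual version defined by densities. For $m<n$, it is
\begin{equation}\label{eq:r}
\frac{dQ^m(\cdot\mid\con)}{d\tilde P^m}=r(S_m),\qquad r(x)=e^{h(x)}=\frac{f_{n-m}(-x)}{f_n(0)} .
\end{equation}
Let $\nu$ be the conditional law of $(Y_1,\dots,Y_n)$. Its density on the subspace $\sum y_i=0$ is proportional to $\prod f(y_i)$, so $\nu$ is exchangeable and centered. We have
\[
\Delta_{m,n}=\tfrac12\|r(S_m)-1\|_1,\qquad D_{m,n}=E_\nu h(S_m).
\]

\paragraph{Log-Concave Vectors}
Log-concavity is preserved by marginals and convolutions. In particular $h$ is concave. A real log-concave variable with variance $\sigma^2$ has density at most $1/\sigma$ and third absolute central moment at most $C\sigma^3$. Besides these classical facts we use two deep results. The first is the recently proved Kannan--Lov\'asz--Simonovits conjecture.

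\begin{theorem}[{\citealp[Theorem 1.1]{BKL26}; see also \citealp{SZ26}}]\label{thm:kls}
Let $V$ be a log-concave vector, in any dimension, with covariance matrix at most $\sigma^2I$. For every locally Lipschitz $g$ with $g(V)\in L^2$,
\[
\Var g(V)\le C_0\sigma^2E|\nabla g(V)|^2 .
\]
\end{theorem}

Applying this successively to powers of $g-Eg(V)$ gives
\begin{equation}\label{eq:Lp}
\|g(V)-Eg(V)\|_p\le C\sigma\|\nabla g(V)\|_p\qquad(p=2,4,8,16).
\end{equation}
In particular $\|S_m\|_{16}\le C\sqrt{km}$ and $\||Y|^2-k\|_4\le C\sqrt k$. Moreover, if $g$ is $\ell$-Lipschitz with $\ell\le c_0$, then
\begin{equation}\label{eq:exp}
E\exp\{g(S_m)-Eg(S_m)\}\le\exp(Cm\ell^2).
\end{equation}
For $m=1$ this is the exponential concentration implied by a Poincar\'e inequality \citep{GM83}. The general case follows by integrating out one summand at a time.

The second result is the slicing theorem.

\begin{theorem}[\citealp{KL25}]\label{thm:slice}
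Every isotropic log-concave density $f$ on $\R^k$ satisfies $e^{-Ck}\le f(0)\le\sup f\le e^{Ck}$.
\end{theorem}

Only the last inequality is recent. The first follows from $f(0)\ge e^{-k}\sup f$ \citep{Fra97} and the fact that the normal distribution maximizes entropy.

\paragraph{Moving the Constraint}
Let $\Lambda(\theta)=\log Ee^{\ip\theta Y}$. The next proposition is a standard consequence of the self-concordance of $\Lambda$, for which see \citet{BE15}.

\begin{proposition}\label{prop:tilt}
There is a universal $\rho>0$ such that every $t$ with $|t|\le\rho$ equals $\nabla\Lambda(\theta(t))$ for a unique $\theta(t)$. With $\Sigma_t=\nabla^2\Lambda(\theta(t))$,
\[
|\theta(t)|\le2|t|,\qquad|\theta(t)-t|\le C|t|^2,\qquad\tfrac12I\preceq\Sigma_t\preceq\tfrac32I .
\]
On this ball the Legendre transform $\Lambda^*$ satisfies $\nabla\Lambda^*(t)=\theta(t)$ and $|t|^2/3\le\Lambda^*(t)\le|t|^2$.
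\end{proposition}
\begin{proof}
H\"older's inequality and the third moment bound, applied to the tilted law, give
\[
|\nabla^3\Lambda[u,u,v]|\le C\,\nabla^2\Lambda[u,u]\,(\nabla^2\Lambda[v,v])^{1/2}.
\]
For a unit vector $v$, the function $q(s)=\nabla^2\Lambda(sv)[v,v]$ therefore has $q(0)=1$ and $|(q^{-1/2})'|\le C$. So $q\le4$ for $0\le s\le c$, as long as $sv$ stays in the domain of $\Lambda$. By Fatou's lemma and openness of the domain, it does stay there.

The same inequality now bounds the derivative of $\log\nabla^2\Lambda(sv)[u,u]$ by a constant. Hence $\|\nabla^2\Lambda(\theta)-I\|_{\rm op}\le C|\theta|$ for $|\theta|\le c$. If $\rho$ is small, $\theta\mapsto t+\theta-\nabla\Lambda(\theta)$ is a $\frac12$-contraction of the ball of radius $2|t|$. Its fixed point has the stated properties, and is unique because $\Lambda$ is strictly convex. The bounds on $\Lambda^*$ follow from $\nabla^2\Lambda^*(t)=\Sigma_t^{-1}$.
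\end{proof}

\paragraph{Smoothing}
Call a density \emph{smooth} if it is the convolution of a log-concave density with a nondegenerate Gaussian one. Smooth densities are positive and have bounded derivatives. The class is closed under convolution, tilting and invertible affine maps.

Replace $Y$ by $\sqrt{1-s}\,Y+\sqrt s\,Z$, with $Z$ an independent standard normal vector, and let $s\downarrow0$. The densities of the sums converge to $f_N$ everywhere off the boundary of its support, and in particular on $\{|x|\le\rho N\}$. By Scheff\'e's lemma $\Delta_{m,n}$ converges, and by Fatou's lemma upper bounds on $\|r(S_m)-1\|_4$ survive in the limit. \emph{In all proofs below we may therefore assume that $f$ is smooth.}

\section{The Concentration Theorems}\label{sec:main}
Our first theorem takes the place of the local central limit theorem. It needs only about $\sqrt k$ summands.

\begin{theorem}[the local shape of the density of the sum]\label{thm:local}
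Let $f$ be an isotropic log-concave density on $\R^k$, let $N\ge C\sqrt k$, and let $0<R\le\rho N$. On the ball $\{|x|\le R\}$, the function
\[
x\mapsto\log f_N(x)+\frac{|x|^2}{2N}
\]
is Lipschitz with constant at most $C\bigl(\sqrt k/N+R^2/N^2\bigr)$.
\end{theorem}

Fix $k$ and define
\[
B_N=\sup_f\,N\,|\nabla\log f_N(0)|,
\]
where $f$ ranges over all smooth isotropic densities on $\R^k$. We shall show that $B_N\le C\sqrt k$ in the stated range. One lemma will show that removing $m$ summands at most doubles $B_N$, and another that restoring them divides it by a multiple of $\sqrt m$, both up to additive errors. For a large constant $m$, the two together bound $B_N$ in terms of $B_N/2$.

We need some notation first. For $|t|\le\rho$ put
\[
a_N(t)=\log f_N(Nt)+N\Lambda^*(t).
\]
Let $f^{[t]}$ be the density of $\Sigma_t^{-1/2}(Y-t)$ under the tilt with mean $t$. It is smooth and isotropic. Under this tilt $S_N$ has density $e^{\ip{\theta(t)}x-N\Lambda(\theta(t))}f_N(x)$, so
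\begin{align}
a_N(t)&=\log f^{[t]}_N(0)-\tfrac12\log\det\Sigma_t,\label{eq:a}\\
\nabla a_N(t)&=N\bigl(\nabla\log f_N(Nt)+\theta(t)\bigr)=N\Sigma_t^{-1/2}\nabla\log f^{[t]}_N(0).\label{eq:grada}
\end{align}
Proposition~\ref{prop:tilt} and Theorem~\ref{thm:slice} now give
\begin{equation}\label{eq:abounds}
|\nabla a_N(t)|\le2B_N,\qquad\bigl|a_N(t)+\tfrac k2\log N\bigr|\le Ck .
\end{equation}
By concavity of $\log f_N$, we have $a_N(t)\le a_N(0)+\ip{\nabla a_N(0)}t+N|t|^2$. Choosing $t$ opposite to the gradient yields, for $0<s\le\rho$,
\begin{equation}\label{eq:osc}
N|\nabla\log f_N(0)|\le Ns+\frac1s\max_{|t|=s}\bigl(a_N(0)-a_N(t)\bigr).
\end{equation}
Thus $B_N\le Ns+Ck/s$. In particular $B_N$ is finite, and
\begin{equation}\label{eq:start}
B_N/N\to0\quad\text{as }N\to\infty\text{ with $k$ fixed.}
\end{equation}
Finally, exchangeability gives $E[S_m\mid S_n=-y]=-my/n$. In terms of (\ref{eq:r}), for all $y\in\R^k$,
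\begin{equation}\label{eq:exch}
Er(S_m+y)=\frac{f_n(-y)}{f_n(0)},\qquad E[S_m\,r(S_m+y)]=-\frac mn\,y\,Er(S_m+y).
\end{equation}

\begin{lemma}[removing summands]\label{lem:down}
If $1\le m\le n/2$, then
\begin{equation}\label{eq:ratio}
0\le\log\frac{f_{n-m}(0)}{f_n(0)}\le\frac{Ckm}n .
\end{equation}
If also $\sqrt{km}\le\rho n$, then $B_{n-m}\le2B_n+C_1\sqrt{km}$.
\end{lemma}
\begin{proof}
The middle term of (\ref{eq:ratio}) is $h(0)$. Since $E_\nu S_m=0$, Jensen's inequality gives $0\le D_{m,n}\le h(0)$.

Take the divergence of the second identity in (\ref{eq:exch}) at $y=0$. This gives $E_\nu\ip{S_m}{\nabla h(S_m)}=-km/n$. Integrating the inequality $h(0)\le h(x)-\ip x{\nabla h(x)}$, we obtain
\[
h(0)\le D_{m,n}+km/n .
\]
Let $j=\lfloor n/(2m)\rfloor\ge n/(4m)$. Divergence from a product measure is superadditive over blocks, and $\nu$ is exchangeable. Using the Jensen bound for $jm$ outcomes and then Theorem~\ref{thm:slice},
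\[
jD_{m,n}\le D_{jm,n}\le\log\frac{f_{n-jm}(0)}{f_n(0)}\le Ck .
\]
This proves (\ref{eq:ratio}).

Put $N=n-m$. By (\ref{eq:a}) and (\ref{eq:ratio}) for $f^{[t]}$, we have $0\le a_N(t)-a_n(t)\le Ckm/n$ whenever $|t|\le\rho$. With (\ref{eq:abounds}) this gives
\[
a_N(0)-a_N(t)\le2B_n|t|+Ckm/n .
\]
Insert this in (\ref{eq:osc}) with $s=\sqrt{km}/n$ and take the supremum over $f$.
\end{proof}

\begin{lemma}[restoring summands]\label{lem:up}
There are universal $\gamma>0$ and $m_0$ with the following property. Let $1\le m\le n/2$ and suppose that
\[
b:=\frac{B_{n-m}+\sqrt{km}}n\le\gamma .
\]
Put $\eta=b\sqrt m$. Then:
\begin{enumerate}
\item $\|r(S_m)-1\|_4\le C\eta e^{C\eta^2}$.
\item If $m\ge m_0$ and $\eta\le1/m$, then $B_n\le C_2\bigl(B_{n-m}/\sqrt m+\sqrt k\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first replace $h$ by a globally Lipschitz function. Let $N=n-m$. By (\ref{eq:grada}) and (\ref{eq:abounds}),
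\begin{equation}\label{eq:gradh}
|\nabla h(x)|\le4(B_N+|x|)/n\qquad(|x|\le\rho N).
\end{equation}
Take $\gamma=\min\{\rho/6,c_0/128\}$ and set
\[
R=n(2b+\gamma/\sqrt m),\qquad\ell=4(B_N+R)/n .
\]
Then $2\sqrt{km}\le R\le\rho N$, $8\ell\le c_0$ and $\ell\sqrt m\le12\eta+4\gamma$. Define
\[
\hat h(x)=\min_{|z|\le R}\{h(z)+\ip{\nabla h(z)}{x-z}\},\qquad\hat r=e^{\hat h}.
\]
By concavity $\hat h\ge h$, with equality on $\{|x|\le R\}$. The function $\hat h$ is $\ell$-Lipschitz, so it satisfies the bound (\ref{eq:gradh}) almost everywhere on $\R^k$.

Let $\mu=E\hat h(S_m)$. By Chebyshev's inequality and Theorem~\ref{thm:kls}, each of the events $|S_m|>R$ and $\hat h(S_m)<\mu-2\ell\sqrt{C_0m}$ has probability at most $1/4$. Hence
\[
1=Er(S_m)\ge\tfrac12\exp\bigl(\mu-2\ell\sqrt{C_0m}\bigr).
\]
This bounds $\mu$ from above. Applying (\ref{eq:exp}) to $8\hat h$, we get, for $|y|\le1$,
\[
\|\hat r(S_m+y)\|_8\le\exp(\ell+\mu+Cm\ell^2)\le M:=Ce^{C\eta^2}.
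\]
Since $R\ge2$, $R\ge\gamma n/\sqrt m$ and $\eta\ge m\sqrt k/n$, Markov's inequality gives
\[
\Pr(|S_m+y|>R)\le\Pr(|S_m|>R/2)\le(C\sqrt{km}/R)^{16}\le C\eta^{16}.
\]
H\"older's inequality now yields, for $|y|\le1$,
\begin{equation}\label{eq:hat}
\|(\hat r-r)(S_m+y)\|_4\le CM\eta^2,\qquad\|\nabla\hat r(S_m+y)\|_4\le CMb .
\end{equation}
By (\ref{eq:Lp}), $\|\hat r(S_m)-E\hat r(S_m)\|_4\le CM\eta$. As $Er(S_m)=1$, it follows that $\|r(S_m)-1\|_4\le CM(\eta+\eta^2)$. This proves item 1.

For item 2, note that now $M\le C$, $\eta^2\le\eta/m$ and $1/n\le\eta/m$. Let $u$ be a unit vector with $\ip u{\nabla\log f_n(0)}=|\nabla\log f_n(0)|$. We use the Stein kernel construction of \citet{CFP19}. If $g$ is locally Lipschitz and $g(Y),\nabla g(Y)\in L^2$, Theorem~\ref{thm:kls} gives
\[
|E[\ip Yu g(Y)]|\le\sqrt{C_0}\,\|\nabla g(Y)\|_2 .
\]
By the Riesz representation theorem, there is a vector field $w$ with $E|w(Y)|^2\le C_0$ such that, for all these $g$,
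\[
E[\ip Yu g(Y)]=E\ip{w(Y)}{\nabla g(Y)}.
\]
Linear $g$ show that $Ew(Y)=u$. So $\bar w=m^{-1}\sum_{i\le m}w(Y_i)$ satisfies $\|\bar w-u\|_2\le\sqrt{C_0/m}$. Apply the identity to each $Y_i$ with the other summands fixed, and average over $i$. The required integrability follows from (\ref{eq:exp}). For $|y|\le1$ we obtain
\[
E\ip u{\nabla\hat r(S_m+y)}=\frac1mE[\ip{S_m}u\,\hat r(S_m+y)]+E\ip{u-\bar w}{\nabla\hat r(S_m+y)}.
\]
By (\ref{eq:exch}) and (\ref{eq:hat}), the first term on the right is at most $C/n+C\eta^2/\sqrt m$ in absolute value, and the second is at most $Cb/\sqrt m$. Both bounds are at most $C\eta/m$.

Integrate along the segment from $y=0$ to $y=u$. Using $E\hat r(S_m)\ge1$ and (\ref{eq:hat}) once more,
\[
\frac{f_n(-u)}{f_n(0)}\ge E\hat r(S_m+u)-C\eta^2\ge1-\frac{C\eta}m .
\]
By log-concavity, the left side is at most $\exp(-|\nabla\log f_n(0)|)$. Since $\eta/m\le m^{-2}$, the right side is at least $1/2$ once $m_0$ is large enough. Hence $|\nabla\log f_n(0)|\le C\eta/m$. This is item 2, because $n\eta/m=B_N/\sqrt m+\sqrt k$.
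\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix an integer $L\ge\max\{m_0,16C_2^2\}$ and put $K=2C_2(C_1+1)$. We claim that, for a small universal $\varepsilon>0$,
\begin{equation}\label{eq:boot}
B_n+\sqrt k\le\varepsilon n\quad\Longrightarrow\quad B_n\le K\sqrt k .
\end{equation}
For small $\varepsilon$ the premise implies $L\le n/2$ and $\sqrt{kL}\le\rho n$. So Lemma~\ref{lem:down} gives $B_{n-L}\le2B_n+C_1\sqrt{kL}$. For $m=L$, the number $b$ of Lemma~\ref{lem:up} is then at most $(2+(C_1+1)\sqrt L)\varepsilon$, which we may take below $\min\{\gamma,L^{-3/2}\}$. Item 2 of that lemma gives
\[
B_n\le\frac{2C_2}{\sqrt L}B_n+C_2(C_1+1)\sqrt k\le\tfrac12B_n+\tfrac12K\sqrt k ,
\]
which proves (\ref{eq:boot}).

By (\ref{eq:start}) and (\ref{eq:boot}), $B_n\le K\sqrt k$ for all sufficiently large $n$. We now use downward induction. Put $K'=(2K+C_1+1)/\varepsilon$, and suppose that $n\ge K'\sqrt k$ and $B_{n+1}\le K\sqrt k$. Lemma~\ref{lem:down} with $m=1$ gives $B_n\le(2K+C_1)\sqrt k$, so the premise of (\ref{eq:boot}) holds at $n$. We conclude that
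\begin{equation}\label{eq:B}
B_N\le K\sqrt k\qquad\text{for all }N\ge K'\sqrt k .
\end{equation}
By (\ref{eq:grada}), the gradient of the function in the theorem at $x=Nt$ is $\nabla a_N(t)/N+t-\theta(t)$. Its norm is at most $2K\sqrt k/N+C|t|^2$.
\end{proof}

To state the main theorem, let $\Gamma(k,s)$ be the total variation distance between $\mathcal N(0,I_k)$ and $\mathcal N(0,(1-s)I_k)$. When $T$ is Gaussian, $\Delta_{m,n}=\Gamma(k,m/n)$.

\begin{theorem}[Main Theorem: the strong conditional limit theorem for any number of constraints]\label{thm:main}
Assume Condition L, let $1\le m<n$, and put $\delta=m\sqrt k/n$.
\begin{enumerate}
\item We have $\Delta_{m,n}\le C\delta$. If $m\le n/2$ and $km\le cn^2$, then also $D_{m,n}\le C\delta^2$.
\item If $m\ge2$, then $\Delta_{m,n}\ge c\min\{1,\delta\}$ and $\Delta_{m,n}\ge1-C\delta^{-2/7}$.
\item There is a universal sequence $\varepsilon_m\to0$ such that, for $m\ge2$,
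\[
\left|\frac{\Delta_{m,n}}{\Gamma(k,m/n)}-1\right|\le\varepsilon_m .
\]
\end{enumerate}
\end{theorem}

Item 3 is uniform in $k$, $n$, $Q$, $T$ and $\tilde t$. It shows, for example, that if $k,m\to\infty$ and $\delta\to\delta_\infty<\infty$, then
\[
\Delta_{m,n}\to2\Phi(\delta_\infty/\sqrt8)-1
\]
along every sequence of log-concave models, where $\Phi$ is the standard normal distribution function. The restriction $m\ge2$ in item 2 is needed: if $T$ is uniform on a convex body symmetric about $\tilde t$, then $\Delta_{1,2}=0$.

\begin{proof}
Write $\Delta=\Delta_{m,n}$ and $N=n-m$.

\emph{Item 1.} Suppose that $m\le n/2$ and $km\le cn^2$, with $c$ small. Then $N\ge K'\sqrt k$, and (\ref{eq:B}) gives $b\le(K+1)\sqrt{km}/n\le\gamma$ and $\eta\le(K+1)\delta$. By Lemma~\ref{lem:up},
\begin{equation}\label{eq:L4}
\|r(S_m)-1\|_4\le C\delta e^{C\delta^2}.
\end{equation}
Jensen's inequality gives $D_{m,n}\le\log E[r(S_m)^2]\le C\delta^2$. The conditions for (\ref{eq:L4}) hold whenever $\delta\le c_1$, for a small $c_1$, and in that case $\Delta\le C\delta$. For $\delta>c_1$ this bound is trivial.

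\emph{Item 2.} Put $\omega=1-\Delta>0$ and $\alpha=27/\omega^3$. We first show that
\begin{equation}\label{eq:cov}
\alpha^{-1}I\preceq\operatorname{Cov}_\nu(Y_1,\dots,Y_m)\preceq\alpha I .
\end{equation}
A nonzero linear functional of $(Y_1,\dots,Y_m)$ is centered and log-concave both with and without conditioning. Let its two standard deviations be $\sigma$ and $q\sigma$, with $q\ge1$. The interval $[-q^{1/3}\sigma,q^{1/3}\sigma]$ has probability at least $1-q^{-2/3}$ under the narrower law and at most $2q^{-2/3}$ under the wider one. So $\omega\le3q^{-2/3}$, that is, $q^2\le\alpha$. This proves (\ref{eq:cov}).

Consider the statistic
\[
U=\sum_{i\ne j\le m}\ip{Y_i}{Y_j},
\]
and let $\tau=E_\nu|Y_1|^2\ge k/\alpha$. Without conditioning, $EU=0$ and $\Var U=2m(m-1)k\le2\alpha m^2\tau$. Under $\nu$, exchangeability and $S_n=0$ give $E_\nu\ip{Y_1}{Y_2}=-\tau/(n-1)$. Hence
\[
\kappa:=|E_\nu U|\ge\frac{m^2\tau}{2n},\qquad E_\nu|S_m-Y_i|^2\le m\tau\quad(i\le m).
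\]
The gradient of $U$ with respect to $Y_i$ is $2(S_m-Y_i)$. Theorem~\ref{thm:kls} and (\ref{eq:cov}) therefore give $\Var_\nu U\le4C_0\alpha m^2\tau$. Altogether,
\begin{equation}\label{eq:snr}
\Var U+\Var_\nu U\le C\alpha^2\kappa^2/\delta^2 .
\end{equation}
Apply Chebyshev's inequality under both laws to the test $U\le-\kappa/2$. This gives $\omega\le C\alpha^2/\delta^2$, so $\omega^7\le C/\delta^2$, which is the second assertion.

For the first assertion we may assume $\Delta\le1/2$, so that $\alpha\le216$. Abbreviate $r=r(S_m)$ and note that $\kappa=|E[(r-1)U]|$. By Cauchy--Schwarz and (\ref{eq:snr}),
\[
\kappa^2\le E|r-1|\cdot E[(r+1)U^2]\le2\Delta\,\kappa^2(1+C/\delta^2).
\]
Thus $\Delta\ge c$ when $\delta>c_1$. When $\delta\le c_1$, use instead $\kappa\le\|r-1\|_2\|U\|_2$, which with (\ref{eq:snr}) gives $\|r-1\|_2\ge c\delta$. By H\"older's inequality and (\ref{eq:L4}),
\[
2\Delta=\|r-1\|_1\ge\frac{\|r-1\|_2^3}{\|r-1\|_4^2}\ge c\delta .
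\]

\emph{Item 3.} The ratio $\Delta/\Gamma(k,m/n)$ is bounded, by items 1 and 2. It suffices to show that every sequence of models with $m\to\infty$ has a subsequence along which the ratio tends to one. Put $\lambda=m\sqrt k/N$. We may assume that $\lambda\to\lambda_\infty\in[0,\infty]$, and that $k$ is constant or tends to infinity.

Suppose first that $\lambda_\infty=\infty$. Along a further subsequence, either $\delta\to\infty$ or $N/n\to0$. In the first case $\Delta\to1$ by item 2. In the second, (\ref{eq:cov}) gives
\[
\frac{km}\alpha\le E_\nu|S_m|^2=\frac{m\tau N}{n-1}\le\frac{\alpha kmN}{n-1},
\]
so $\alpha\to\infty$ and again $\Delta\to1$. The same holds for the Gaussian model, so the ratio tends to one.

From now on let $\lambda_\infty<\infty$, and put
\[
V=\frac{|S_m|^2-km}{m\sqrt k}.
\]
We claim that $V$ converges in law to $V_\infty$, where $V_\infty=(\chi^2_k-k)/\sqrt k$ if $k$ is constant and $V_\infty\sim\mathcal N(0,2)$ otherwise. Following Lindeberg, replace the summands by standard normal vectors one at a time. Let $Y'$ be the summand being replaced, or its replacement, and let $H$ be the sum of the other $m-1$. The statistic is a function of $H$ plus
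\[
\xi=\frac{2\ip H{Y'}+|Y'|^2-k}{m\sqrt k}.
\]
By (\ref{eq:Lp}),
\[
E[\xi\mid H]=0,\qquad
\left|E[\xi^2\mid H]-\frac{4|H|^2}{m^2k}\right|\le C\,\frac{|H|\sqrt k+k}{m^2k},\qquad
E|\xi|^3\le Cm^{-3/2}.
\]
Since $E|H|\le\sqrt{km}$, each replacement changes $E\phi(V)$ by $O(m^{-3/2})$, for any fixed bounded $\phi$ with three bounded derivatives. The total change is $O(m^{-1/2})$. For normal summands $V$ has the law of $(\chi_k^2-k)/\sqrt k$, so the claim follows.

Next take $R=m^{5/8}\sqrt k$. Then $N/\sqrt k\to\infty$ and $R/N\to0$, so Theorem~\ref{thm:local} eventually applies. On the ball of radius $R$, the function $h(x)+|x|^2/(2N)$ has Lipschitz constant at most
\[
C(\lambda/m+\lambda^2m^{-3/4})=o(\lambda/\sqrt m).
\]
Extend it to $\R^k$ with the same constant. By Theorem~\ref{thm:kls}, the extension evaluated at $S_m$ has standard deviation $o(\lambda)$. Also $\Pr(|S_m|>R)\le m^{-1/4}$. Hence there are nonrandom numbers $d$, one for each model in the sequence, such that
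\begin{equation}\label{eq:W}
W:=\frac{r(S_m)-1}\lambda=\psi_\lambda\bigl(d-V/2+o_P(1)\bigr),
\end{equation}
where $\psi_\lambda(z)=(e^{\lambda z}-1)/\lambda$ and $\psi_0(z)=z$.

The variables $W$ have mean zero, and we check that they are eventually bounded in $L^4$. If $k\to\infty$ or $\lambda_\infty=0$, then $m/n\to0$ and $km/n^2\le\lambda^2/m\to0$, so (\ref{eq:L4}) applies with $\delta\le\lambda$. Otherwise $k$, $n/N$ and $1/\lambda$ are bounded, and Theorem~\ref{thm:slice} bounds $r$ uniformly.

It follows that $d$ stays bounded. Indeed, along a subsequence with $d\to\pm\infty$, the variable $W$ would converge in probability to a nonzero, possibly infinite, constant. Passing to a subsequence with $d\to d_\infty$, we find that $W$ converges in law to $\psi_{\lambda_\infty}(d_\infty-V_\infty/2)$. This limit has mean zero, which determines $d_\infty$ because $\psi_{\lambda_\infty}$ is strictly increasing. Therefore
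\[
\Delta/\lambda\to\tfrac12E\bigl|\psi_{\lambda_\infty}(d_\infty-V_\infty/2)\bigr|\in(0,\infty).
\]
The limit depends only on $\lambda_\infty$ and the limit of $k$. The Gaussian models with the same $k,m,n$ have the same limit, which proves item 3.
\end{proof}

\begin{example}[log-concavity cannot be dropped]\label{ex:mix}
Let $T(x)=x$ on $\R^k$, let $\tilde t=0$, and let
\[
Q=\tilde P=\tfrac12\mathcal N(0,\tfrac12I)+\tfrac12\mathcal N(0,\tfrac32I).
\]
This law is isotropic and has a bounded continuous density and all exponential moments, so it meets Gr\"unwald's hypotheses. Label each outcome by its mixture component. Condition on $S_n=0$ and on the labels of $X_2,\dots,X_n$, and let $vI$ be the sum of the covariances of their components. The odds that $X_1$ comes from the narrow component are
\[
\Bigl(\frac{v+3/2}{v+1/2}\Bigr)^{k/2}\ge\Bigl(1+\frac2{3n}\Bigr)^{k/2}.
\]
For $k=\lceil n^{3/2}\rceil$ these odds tend to infinity. Given all labels, conditioning on $S_n=0$ leaves $X_1$ centered Gaussian and reduces its covariance. So the event $|X_1|^2\le k$ has conditional probability tending to $1$, while its MaxEnt probability tends to $1/2$. Thus $\liminf\Delta_{1,n}\ge1/2$, although $\sqrt k/n\to0$.
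\end{example}

\begin{example}[a constraint on the sample covariance]\label{ex:haar}
Let one outcome $X$ be an $l\times p$ matrix of independent standard normal entries, with $l>p$, and let $T=X^{\top}X$. Its Wishart density is log-concave, and $k=p(p+1)/2$. Take $\tilde t=lI$ and stack the $n$ outcomes into a matrix with $d=nl$ rows. Conditionally, this matrix is $\sqrt d$ times the first $p$ columns of a Haar orthogonal matrix of order $d$. By Theorem~\ref{thm:main}, for $2\le m<n$ its first $q=ml$ rows are at distance of order $\min\{1,pq/d\}$ from a standard Gaussian matrix. For these shapes we recover the threshold $pq=o(d)$ of \citet{JM19} and \citet{Ste20}.
\end{example}

\paragraph{Related Results}
The closest predecessor of Theorem~\ref{thm:main} is the work of \citet{DF88} on one-parameter exponential families. Besides (\ref{eq:DF}), with an error uniform in $\tilde t$, they treat the case in which $m/n$ has a positive limit. \citet{Rab17} extends their approach to non-identically distributed vectors of fixed dimension. \citet{Csi84} and \citet{DZ96} condition on sets of positive probability, and the latter allow growing blocks. \citet{CF25} use log-concavity for conditioning on a scalar integer-valued sum. These results do not determine the dependence on $k$.

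The scaling $m\sqrt k/n$ has appeared in models with explicit densities. One is Example~\ref{ex:haar}. Another is sampling without replacement from an urn with $k+1$ colours, for which \citet{Sta78} bounds the divergence by a multiple of $km^2/n^2$ when $m\le n/2$. For general log-concave summands, the strongest pointwise approximation in growing dimension that we know of in the literature is due to \citet{Kat25}. Its relative error has leading term of order $k^2/n$, and it requires $k^2/n$ to be small. Theorem~\ref{thm:local} controls only ratios of densities, but permits $k$ up to $cn^2$. \citet{AL26} show that most low-dimensional coordinate marginals of a weakly correlated log-concave measure are nearly product measures. That is a related but different question, since each of our outcomes has $k$ dependent coordinates and the product law is prescribed.

Several of our tools are borrowed. The reduction (\ref{eq:r}) by tilting is classical and is also the starting point of Diaconis and Freedman and of Gr\"unwald. The use of superadditivity in Lemma~\ref{lem:down} follows \citet{Csi84}. Tilts of log-concave measures were brought into convex geometry by \citet{Kla06}, and the gain of $\sqrt m$ from averaging Stein kernels is the mechanism behind the central limit theorem of \citet{CFP19}. The new step is the combination of Lemmas~\ref{lem:down} and~\ref{lem:up} in an induction running down from infinite sample size.

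\section{Consequences for Data Compression and Exchangeability}\label{sec:cons}
\subsection{Theorem~\ref{thm:main} and Data Compression}
Suppose that the first $m$ outcomes are to be coded, or predicted under logarithmic loss, and that the full sample is known to satisfy the constraint. Using $\tilde P^m$ in place of the conditioned prior costs $h(S_m)$ extra nats. By Theorem~\ref{thm:main}, the expected cost is at most $Ckm^2/n^2$ in the range of item 1. The empirical coding game of \citet{Gru08} is concerned with individual sequences, and for these we have the following bound.

\begin{corollary}[worst-case redundancy]
Assume Condition L, $m\le n/2$ and $n\ge C\sqrt k$. Then $\sup_xh(x)\le Ckm/n$. Consequently, for every measurable $\mathcal A\subseteq\mathcal X^m$,
\[
Q^m(\mathcal A\mid\con)\le e^{Ckm/n}\,\tilde P^m(\mathcal A).
\]
\end{corollary}
\begin{proof}
Let $N=n-m$. By (\ref{eq:abounds}), (\ref{eq:B}) and Proposition~\ref{prop:tilt}, for $|t|\le\rho$,
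\[
\log\frac{f_N(Nt)}{f_N(0)}\le2K\sqrt k\,|t|-\frac{N|t|^2}3\le\frac{3K^2k}N .
\]
The middle expression is negative at $|t|=\rho$ when $n\ge C\sqrt k$. By concavity, the left side is then negative for all $|t|\ge\rho$. So $\sup h\le h(0)+Ck/n$, and (\ref{eq:ratio}) completes the proof.
\end{proof}

For Gaussian $T$ we have $\sup h=\frac k2\log\frac n{n-m}\ge\frac{km}{2n}$, so this order cannot be improved. Thus MaxEnt coding has vanishing redundancy on every sequence when $m=o(n/k)$, and on average in the larger range $m=o(n/\sqrt k)$.

\subsection{Unknown Constraints and de Finetti's Theorem}
As \citet{DF88} observed, a conditional limit theorem that is uniform in the constraint value yields a finite form of de Finetti's theorem. Write $\tilde P_t$ for the MaxEnt distribution with $E[T]=t$.

\begin{corollary}[finite de Finetti theorem]
Let $T$ have a log-concave density on $\R^k$ under $Q$, and let $\pi$ be any distribution on the interior of its support. Suppose that $(X_1,\dots,X_n)$ has law $\int Q^n(\cdot\mid\overline{T^{(n)}}=t)\,\pi(dt)$. Then, for $m<n$, the law of $(X_1,\dots,X_m)$ is within total variation distance $Cm\sqrt k/n$ of $\int\tilde P_t^m\,\pi(dt)$.
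\end{corollary}
\begin{proof}
Integrate item 1 of Theorem~\ref{thm:main} with respect to $\pi$.
\end{proof}

No other choice of mixing distribution improves the order in general. Let $T$ be standard normal and let $\pi$ be the point mass at zero. The supremum defining $\Delta_{m,n}$ is attained by the event that $S_m$ lies in a centered ball, and this event is more likely under the conditioned prior. By the inequality of \citet{And55}, its probability under $\tilde P_t^m$ is largest at $t=0$. Every mixture of the $\tilde P_t^m$ is therefore at distance at least $\Gamma(k,m/n)$, which is at least $c\min\{1,m\sqrt k/n\}$ for $m\ge2$.

\end{document}
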